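\documentclass[a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\fg}{\mathfrak{g}}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title[The Minimal Horizon of Sequential Action Control]{The Minimal Horizon of Sequential Action Control for Unstable Heat Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how far ahead sequential action control (SAC) must predict in order to stabilize $y_t=\Delta y-Vy+\mu y+\chi_\omega u$ locally from a subdomain $\omega$. We consider Dirichlet conditions, continuously applied actions, zero reference control and $L^2$ stage costs without terminal term. Above an explicit value of $\mu$ there is a positive horizon $T_*(\mu)$ below which no gain stabilizes. On $(0,\pi)$, for a bounded potential and a non-dense finite union of intervals $\omega$, we prove that
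\[
T_*(\mu)\to\frac1{2\theta}\log\frac1{2\capa(\cos\overline\omega)}
\]
as $\mu\to\infty$ at a fixed relative position $\theta\in(0,1]$ between consecutive eigenvalues. Here $\capa$ is the logarithmic capacity. Just above each large eigenvalue, $T_*$ has an exponentially high peak. Both facts follow from a two-sided estimate which also covers cubes with separable potentials and non-dense product regions. There $T_*(\mu)\to\infty$ in every dimension $d\ge2$. For $V=0$ on any smooth bounded domain, with $\omega$ open and not dense, the least horizon serving all $\mu\le M$ has a logarithm of exact order $\sqrt M$.
\end{abstract}

\maketitle

\section{Introduction}

A moving horizon controller for a partial differential equation (PDE) has to simulate the process at every sampling instant. The length of the prediction horizon therefore largely decides whether it can run in real time. We study this length for the reaction-diffusion process
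\begin{equation}\label{eq:pde}
y_t=\Delta y-V(x)y+\mu y+\sqrt\beta\,\chi_\omega u\quad\text{in }\Omega,\qquad y=0\quad\text{on }\partial\Omega,
\end{equation}
with an instability constant $\mu$, a constant $\beta>0$ and a control $u$ acting on $\omega\subset\Omega$. The aim is to make the origin asymptotically stable.

For model predictive control (MPC) of parabolic equations, stabilizing horizons are estimated in \cite{AV,AG}. For localized actuators and semidefinite state penalties, see \cite{AK,AR}. Sequential action control (SAC), introduced in \cite{AM}, replaces the optimal control problem of MPC by one forward and one adjoint simulation, and prescribes a rate $\alpha_d<0$ at which the predicted costs should decrease. A variant with a contractive constraint is shown to be stabilizing for ordinary differential equations in \cite{TM}. Brodskyi, Hante and Seidel \cite{BHS} extended SAC to PDEs. For \eqref{eq:pde} on an interval, with $V=0$, $\omega=\Omega$ and $\mu$ not an eigenvalue, they proved that \emph{every} horizon is locally stabilizing once $|\alpha_d|$ is large. For subdomain control they reported successful simulations. This raises the question of how long the horizon must be when $\omega\neq\Omega$, and which property of $\omega$ decides it.

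We answer this question for the controller of \cite{BHS}, with continuously applied actions, zero reference control and $L^2$ stage costs. Unless $\mu$ is below a threshold depending on $\omega$, there is a minimal horizon $T_*(\mu)>0$ which no choice of $\alpha_d$ can shorten. Let $\Omega=(0,\pi)$, let $V$ be bounded, and let $\omega$ be a finite union of intervals that is not dense. With the eigenvalues $\lambda_N$ of $-\partial_x^2+V$ and a fixed $\theta\in(0,1]$, we obtain
\[
T_*\bigl((1-\theta)\lambda_N+\theta\lambda_{N+1}\bigr)=\frac{1}{2\theta}\log\frac1{2\capa(\cos\overline\omega)}+O\Bigl(\frac{\log N}N\Bigr).
\]
The limit does not depend on $V$, and it is the same if $\alpha_d$ is fixed instead of optimized. It also identifies the asymptotically best and worst positions of the actuators. Close to $\theta=0$ the horizon becomes exponentially large in $N$, so that a more unstable process may need a much shorter prediction. These results come from Theorem~\ref{thm:main}, which treats cubes of any dimension with separable potentials and product control regions. For the Laplacian on general smooth domains and non-dense $\omega$, Theorem~\ref{thm:general} shows that exponential peaks always occur. To our knowledge, no lower bound on the SAC horizon for \eqref{eq:pde} was known.

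The proofs relate the horizon to the Gram--Schmidt coefficients of the eigenfunctions in $L^2(\omega)$. The spectral inequality of \cite{JL,LZ}, a common tool in quantitative stabilization (see, e.g., \cite{XXZ}), bounds these coefficients from above with an unspecified exponent. We need the exact exponent. For $V=0$ on an interval it is classical in the theory of orthogonal polynomials \cite{ST}, and we transfer it to bounded potentials by comparing Slater determinants.

In Section~\ref{sec:framework}, we characterize stabilizing horizons by a quadratic form. In Section~\ref{sec:orth}, we estimate the Gram--Schmidt coefficients. In Section~\ref{sec:horizon}, we derive the results on the horizon. Section~\ref{sec:conclusion} contains concluding remarks.

\section{A variational framework for the horizon}\label{sec:framework}

We write $\la\cdot,\cdot\ra$ and $\|\cdot\|$ for the inner product and norm of $H=L^2(\Omega)$, and $\|\cdot\|_U$ for the norm of $L^2(U)$. For $r>0$ we set $\omega^r=\{x\in\Omega:\dist(x,\omega)<r\}$. The letters $c,C$ denote positive constants which may change from line to line and never depend on $\mu$.

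\begin{Assumption}\label{ass:main}
The set $\Omega\subset\RR^d$ is bounded, open and connected, $\omega\subset\Omega$ is open and nonempty, $\mu>0$, and $V$ is measurable with $0\le V\le\bar V<\infty$.
\end{Assumption}

This assumption holds throughout. The sign of $V$ is a normalization, since constants can be absorbed into $\mu$. Let $L=-\Delta+V$ with Dirichlet conditions have the eigenvalues $0<\lambda_1\le\lambda_2\le\cdots$ and orthonormal eigenfunctions $\phi_j$. We put
\[
A=\mu-L,\qquad \delta_j=\mu-\lambda_j,\qquad z_j=\la z,\phi_j\ra,\qquad H_\lambda=\operatorname{span}\{\phi_j:\lambda_j\le\lambda\}.
\]
An element of $H_\lambda$ that vanishes on $\omega$ is zero. Indeed, applying polynomials in $L$ reduces this to the classical unique continuation property of a single eigenfunction.

\subsection{The closed-loop system}

As in \cite[Section~3.2]{BHS}, we take the stage costs $\frac{\bar q^2}2\int_0^T\|y\|^2\,dt$ with $\bar q>0$, the reference control zero and the identity as control weight. The adjoint state at the current time is then $p=\bar q^2F_Ty$, where
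\[
F_T=f_T(A),\qquad f_T(\delta)=\int_0^Te^{2s\delta}\,ds.
\]
With $B=\sqrt\beta\chi_\omega$, the SAC action minimizes $(\la p,Bu\ra-\alpha_d)^2+\|u\|^2$ and equals $u=\alpha_dBp/(1+\|Bp\|^2)$, see \cite[Theorem~2.1 and Section~3.1]{BHS}. Its continuous application gives
\begin{equation}\label{eq:loop}
\dot y=Ay-\frac{k\,\chi_\omega F_Ty}{1+\beta\bar q^4\|F_Ty\|_\omega^2},\qquad k=-\alpha_d\beta\bar q^2>0.
\end{equation}
We call $k$ the \emph{gain}. The pair $(T,k)$ is \emph{stabilizing} if the linearization $A_{T,k}=A-k\chi_\omega F_T$ generates an exponentially stable semigroup. The feedback term in \eqref{eq:loop} is smooth on $H$. Hence the origin of \eqref{eq:loop} is locally exponentially stable for a stabilizing pair, and it is unstable if $A_{T,k}$ has a positive eigenvalue \cite[Theorems~5.1.1 and~5.1.3]{Henry}.

Define
\[
g_T(\delta)=\frac{\delta}{f_T(\delta)}=\frac{2\delta^2}{e^{2T\delta}-1},\qquad \fg_T(z)=\sum_jg_T(\delta_j)z_j^2,\quad z\in D(L),
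\]
with $g_T(0)=0$. The series converges, because
\begin{equation}\label{eq:g}
0<g_T(\delta)\le\frac\delta T\quad(\delta>0),\qquad 2\delta^2\le-g_T(\delta)\le2\delta^2+\frac{|\delta|}T\quad(\delta<0).
\end{equation}

\begin{lemma}\label{lem:form}
The pair $(T,k)$ is stabilizing if and only if
\begin{equation}\label{eq:crit}
\fg_T(z)<k\|z\|_\omega^2\qquad\text{for all }z\in D(L)\setminus\{0\}.
\end{equation}
If $\fg_T(z)>k\|z\|_\omega^2$ for some $z\in D(L)$, then $A_{T,k}$ has a positive eigenvalue.
\end{lemma}

\begin{proof}
The operator $A_{T,k}$ has compact resolvent and generates an analytic semigroup, so its eigenvalues determine stability. For fixed $T$ and $\mu$, the numbers $f_T(\delta_j)$ are comparable to $1/\lambda_j$. Thus $G=F_T^{1/2}$ maps $D(L^a)$ bijectively onto $D(L^{a+1/2})$ for $a\ge0$. The operator $S=A-kG\chi_\omega G$ is self-adjoint on $D(L)$ with compact resolvent, and $SG=GA_{T,k}$ on $D(L)$. Hence every eigenvalue of $A_{T,k}$ is one of $S$.

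Conversely, let $Sw=\sigma w$ with $w\ne0$. Then $Aw=\sigma w+kG\chi_\omega Gw\in D(L^{1/2})$, so $w\in D(L^{3/2})$, and $G^{-1}w\in D(L)$ is an eigenvector of $A_{T,k}$. The two spectra therefore coincide. Finally, the quadratic form of $S$ at $w\in D(L^{1/2})$ equals $\fg_T(z)-k\|z\|_\omega^2$ with $z=Gw$, and this $z$ ranges over $D(L)$.
\end{proof}

\subsection{The minimal horizon}

We set
\[
T_k(\mu)=\inf\{T>0:(T,k)\text{ is stabilizing}\},\qquad T_*(\mu)=\inf_{k>0}T_k(\mu).
\]
By Lemma~\ref{lem:form}, enlarging $\omega$ cannot increase these numbers. Further, with $\inf\emptyset=\infty$, let
\[
Z=\{z\in D(L):z=0\text{ on }\omega\},\qquad\Lambda=\inf\{\la Lz,z\ra:z\in Z,\ \|z\|=1\}.
\]

\begin{proposition}\label{prop:threshold}
The following statements hold.
\begin{enumerate}
\item If $T>T_k(\mu)$, then $(T,k)$ is stabilizing. If $T<T_k(\mu)$, then the origin of \eqref{eq:loop} is unstable. In particular, for $T<T_*(\mu)$ it is unstable for every gain.
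\item If $\fg_T(z)\ge0$ for some $z\in Z\setminus\{0\}$, then $T\le T_*(\mu)$.
\item $T_*(\mu)=0$ if and only if $\mu\le\Lambda$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $\delta\neq0$, the function $T\mapsto Tg_T(\delta)=\delta/\int_0^1e^{2sT\delta}\,ds$ is strictly decreasing and tends to $\delta$ as $T\downarrow0$. Thus $T\fg_T(z)$ decreases in $T$, strictly unless $Az=0$, and tends to $\la Az,z\ra$ as $T\downarrow0$.

(1) After multiplying \eqref{eq:crit} by $T$, we see that it persists when $T$ increases. If $T<T'<T_k(\mu)$, then some $z\ne0$ satisfies
\[
T\fg_T(z)\ge T'\fg_{T'}(z)\ge kT'\|z\|_\omega^2\ge kT\|z\|_\omega^2.
\]
Equality throughout would force $Az=0$ and $z\in Z$, against unique continuation. So $A_{T,k}$ has a positive eigenvalue.

(2) Such a $z$ violates \eqref{eq:crit} for every $k$, and (1) applies.

(3) If $\mu>\Lambda$, then $\la Az,z\ra>0$ for some $z\in Z$, and (2) applies for small $T$. Let $\mu\le\Lambda$ and $T>0$. Then $T\fg_T(z)<\la Az,z\ra\le0$ on $Z\setminus\{0\}$. If no gain were stabilizing, there would be unit vectors $w^{(k)}\in H$ with
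\[
\mu-\|L^{1/2}w^{(k)}\|^2\ge k\|F_T^{1/2}w^{(k)}\|_\omega^2,\qquad k\in\NN.
\]
A subsequence converges weakly in $H_0^1(\Omega)$ and strongly in $H$ to a unit vector $w$. Then $z=F_T^{1/2}w\in Z\setminus\{0\}$ and $\fg_T(z)=\mu-\|L^{1/2}w\|^2\ge0$, a contradiction.
\end{proof}

\begin{remark}
For $\omega=\Omega$ we have $\Lambda=\infty$, which recovers \cite[Theorem~3.4]{BHS}. The subdomain experiment in \cite{BHS} has $\Omega=(0,1)$, $\omega=(0.5,0.9)$ and $\mu=1.2\pi^2$. There $\Lambda=4\pi^2$, so the restriction on the horizon could not be seen. Conditions on the first eigenvalue of the uncontrolled region are familiar from proportional feedback with high gain, see, e.g., \cite{BL}.
\end{remark}

\subsection{Reduction to finite sums of eigenfunctions}

The next two lemmas give upper and lower bounds for the horizon.

\begin{lemma}\label{lem:upper}
Let $\eta>0$ and $0\le\Sigma<\min\{k/2,\eta^2\}$. The pair $(T,k)$ is stabilizing if
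\begin{equation}\label{eq:Sigma}
\sum_{\delta_j>0}g_T(\delta_j)\psi_j^2\le\Sigma\|\psi\|_\omega^2\qquad\text{for all }\psi\in H_{\mu+\eta}.
\end{equation}
\end{lemma}

\begin{proof}
Write $z\in D(L)$ as $z=\psi+h$ with $\psi\in H_{\mu+\eta}$ and $h\perp H_{\mu+\eta}$. By \eqref{eq:g},
\[
\fg_T(z)\le\Sigma\|\psi\|_\omega^2-2\eta^2\|h\|^2\le2\Sigma\|z\|_\omega^2-2(\eta^2-\Sigma)\|h\|^2.
\]
This is less than $k\|z\|_\omega^2$ unless $h=0$ and $\|z\|_\omega=0$. In that case $z=0$.
\end{proof}

For the lower bound, a function that is small on $\omega$ must be turned into one that vanishes there. The form $\fg_T$ involves two derivatives, so we smooth the function before cutting it off.

\begin{lemma}\label{lem:lower}
There is a constant $C_0$, depending only on $d$, with the following property. Let $r>0$ and $s\ge\max\{1,1/r,\sqrt\mu\}$, and let $\psi\in H_\mu$ satisfy $\|\psi\|_{\omega^{2r}}\le1$ and $\|\psi\|\le e^{sr/2}$. If
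\[
|\psi_j|\ge12\qquad\text{and}\qquad g_T(\delta_j)\psi_j^2\ge C_0(1+1/T)s^4
\]
for some $j$ with $\delta_j>0$, then $T\le T_*(\mu)$.
\end{lemma}

\begin{proof}
Put $v=s^2(L+s^2)^{-1}\psi\in H_\mu$, so that $|v_j|\ge|\psi_j|/2$. We use an Agmon-type estimate with the weight $W=\exp(-\frac s2\dist(\cdot,\omega^r))$. It satisfies $|\nabla W|\le sW/2$ and $\|W\psi\|\le1+e^{-sr/2}\|\psi\|\le2$. Testing $(L+s^2)v=s^2\psi$ with $W^2v$, and using $\nabla v\cdot\nabla(W^2v)=|\nabla(Wv)|^2-v^2|\nabla W|^2$, gives
\[
\|\nabla(Wv)\|^2+\tfrac34s^2\|Wv\|^2\le2s^2\|Wv\|.
\]
As $W=1$ on $\omega^r$, we get $\|v\|_{\omega^r}\le3$ and $\|\nabla v\|_{\omega^r}\le3s$.

Choose a smooth $\zeta\colon\RR^d\to[0,1]$ with $\zeta=1$ on $\omega$, $\zeta=0$ where $\dist(\cdot,\omega)\ge3r/4$, $|\nabla\zeta|\le C/r$ and $|\Delta\zeta|\le C/r^2$. Then $h=\zeta v\in D(L)$ and
\[
Lh=s^2\zeta(\psi-v)-2\nabla\zeta\cdot\nabla v-v\Delta\zeta,
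\]
whence $\|h\|\le3$ and $\|Lh\|\le Cs^2$. The function $z=v-h$ lies in $Z$, and $|z_j|\ge|\psi_j|/2-3\ge|\psi_j|/4$. If $\delta_i<0$, then $z_i=-h_i$ and $|\delta_i|\le\lambda_i$. So \eqref{eq:g} yields
\[
\fg_T(z)\ge\tfrac1{16}g_T(\delta_j)\psi_j^2-2\|Lh\|^2-\tfrac1T\la Lh,h\ra\ge0
\]
if $C_0$ is large enough. Now apply Proposition~\ref{prop:threshold}(2).
\end{proof}

\section{Orthogonalization of eigenfunctions on a subdomain}\label{sec:orth}

Let $U\subset\Omega$ be open and nonempty. The Gram--Schmidt process in $L^2(U)$ turns $\phi_1,\phi_2,\dots$ into functions
\[
e_j=\sum_{m\le j}c_{jm}\phi_m,\qquad c_{jj}>0,
\]
which are defined on $\Omega$ and orthonormal on $U$. For finite $I\subset\NN$, let $D_I=\det(\int_U\phi_i\phi_j)_{i,j\in I}$. We abbreviate $D_j=D_{\{1,\dots,j\}}$ and $D_0=1$. The squared distance in $L^2(U)$ from $\phi_m$ to the span of the other functions among $\phi_1,\dots,\phi_j$ is $D_j/D_{\{1,\dots,j\}\setminus\{m\}}$. Therefore
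\begin{equation}\label{eq:gram}
c_{jj}^2=\frac{D_{j-1}}{D_j},\qquad c_{jm}^2\le\frac{D_{\{1,\dots,j\}\setminus\{m\}}}{D_j}.
\end{equation}

In the rest of this section $\Omega=(0,\pi)$. The eigenvalues are then simple, and $j^2\le\lambda_j\le j^2+\bar V$. A superscript $0$ refers to $V=0$, where $\phi_j^0(x)=\sqrt{2/\pi}\sin jx$.

\subsection{Comparison of Slater determinants}

For $I=\{i_1<\dots<i_N\}$, let
\[
\Psi_I(x)=\det\bigl(\phi_{i_a}(x_b)\bigr)_{a,b=1}^N,\qquad x\in\mathcal S_N=\{0<x_1<\dots<x_N<\pi\}.
\]
By antisymmetrization of the product basis, the $\Psi_I$ form an orthonormal basis of $L^2(\mathcal S_N)$. They are Dirichlet eigenfunctions of $L_N=-\Delta+\sum_bV(x_b)$ on $\mathcal S_N$, with eigenvalues $E_I=\sum_{i\in I}\lambda_i$. The lowest eigenvalue $E_N$ belongs to $I=\{1,\dots,N\}$. Its eigenfunction has one sign, and we write $\Psi_N$ for the positive version. Andr\'eief's identity reads
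\begin{equation}\label{eq:andreief}
D_I=\int_{\mathcal S_N\cap U^N}\Psi_I^2\,dx.
\end{equation}

The use of $L_N$ to study sums of eigenfunctions goes back to Gelfand, see \cite{BH}. We combine it with the ground state comparison known from intrinsic ultracontractivity \cite{DS}. The free heat kernel is estimated by a character sum, as is done for Brownian motion on compact groups \cite{Mel}. The potential in $L_N$ has size $N$, but the free semigroup relaxes in a time of order $(\log N)/N$, so only a power of $N$ is lost.

\begin{lemma}\label{lem:slater}
Let $t_N=N^{-1}\log(32N^2)$ and $B_N=(32N^2)^{\bar V}$. For every $I$ with $N$ elements,
\[
|\Psi_I|\le\tfrac43B_N\,e^{t_N(E_I-E_N)}\Psi_N^0\qquad\text{and}\qquad\Psi_N\ge\tfrac12B_N^{-2}\,\Psi_N^0\qquad\text{on }\mathcal S_N.
\]
\end{lemma}

\begin{proof}
Write $t=t_N$. The numbers $\nu_a=i_a-a\ge0$ are nondecreasing and form a partition of $|\nu|=\sum_a\nu_a$. By Weyl's formula, $\det(\sin i_ax_b)/\det(\sin ax_b)$ is the character of the irreducible representation of $\mathrm{Sp}(2N)$ with highest weight $(\nu_N,\dots,\nu_1)$, evaluated at a unitary element with eigenvalues $e^{\pm\mathrm ix_b}$. This representation is contained in $(\mathbb C^{2N})^{\otimes|\nu|}$, see \cite[Sections~17.3 and~24.2]{FH}. Bounding the character by the dimension gives
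\[
|\Psi_I^0|\le(2N)^{|\nu|}\Psi_N^0.
\]
By Chebyshev's sum inequality, $E_I^0-E_N^0\ge2\sum_aa\nu_a\ge N|\nu|$. An integer $n$ has at most $2^n$ partitions. Hence
\[
\sum_{I\ne\{1,\dots,N\}}e^{-t(E_I^0-E_N^0)}\frac{|\Psi_I^0(x)\Psi_I^0(x')|}{\Psi_N^0(x)\Psi_N^0(x')}\le\sum_{n\ge1}\frac{2^n(2N)^{2n}}{(32N^2)^n}=\frac13.
\]
So the kernel of $e^{-t(L_N^0-E_N^0)}$ lies between $\frac23$ and $\frac43$ times $\Psi_N^0(x)\Psi_N^0(x')$.

The potential in $L_N$ takes values in $[0,N\bar V]$, and $e^{tN\bar V}=B_N$. Thus $1\le e^{t(E_N-E_N^0)}\le B_N$, and the Trotter product formula gives $B_N^{-1}e^{-tL_N^0}f\le e^{-tL_N}f\le e^{-tL_N^0}f$ for $f\ge0$. With inner products in $L^2(\mathcal S_N)$, it follows that
\begin{equation}\label{eq:sandwich}
\frac2{3B_N}\la f,\Psi_N^0\ra\Psi_N^0\le e^{-t(L_N-E_N)}f\le\frac{4B_N}3\la f,\Psi_N^0\ra\Psi_N^0,\qquad f\ge0.
\end{equation}
Since $e^{-tE_I}|\Psi_I|\le e^{-tL_N}|\Psi_I|$, the upper bound with $f=|\Psi_I|$ proves the first claim. For $I=\{1,\dots,N\}$, that claim implies $1=\la\Psi_N,\Psi_N\ra\le\frac43B_N\la\Psi_N,\Psi_N^0\ra$. The lower bound in \eqref{eq:sandwich} with $f=\Psi_N$ now proves the second claim.
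\end{proof}

\subsection{Logarithmic capacity}

Let $\omega$ be a finite union of open intervals. We put $K=\{\cos x:x\in\overline\omega\}$ and
\begin{equation}\label{eq:ell}
\ell=\ell(\omega)=\log\frac1{2\capa K},
\end{equation}
where $\capa$ denotes logarithmic capacity. The capacity of an interval is a quarter of its length, so $\ell=\log\frac2{\cos a-\cos b}$ for $\omega=(a,b)$.

We recall three facts from \cite[Lemmas~1, 2 and~4]{DK} about the set $\Gamma=\{e^{\pm\mathrm ix}:x\in\overline\omega\}$, which has length $2|\omega|$. Robinson's formula states that $2\capa K=(\capa\Gamma)^2$. Beurling's inequality states that $\capa\Gamma\ge\sin(|\omega|/2)$, with equality for one arc. Haliste's inequality states that $\capa\Gamma\le(\sin(|\omega|/2))^{1/m}$ if $\Gamma$ consists of $m$ arcs, with equality for equal and equally spaced arcs. If $\omega$ consists of at most $n$ intervals, we thus have
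\begin{equation}\label{eq:placement}
\frac1n\log\frac1{\sin(|\omega|/2)}\le\ell(\omega)\le2\log\frac1{\sin(|\omega|/2)}.
\end{equation}
In particular, $\ell\ge0$, and $\ell>0$ exactly when $\omega$ is not dense.

\begin{proposition}\label{prop:coeff}
For each $\varepsilon>0$ there is $C=C(\varepsilon,\omega,\bar V)$ such that, for all $j\ge1$ and all open $U$ with $\omega\subset U\subset\omega^{2/j^2}$,
\begin{gather}
(2j)^{-C}e^{\ell j}\le c_{jj}\le(2j)^Ce^{\ell j},\label{eq:diag}\\
|c_{jm}|\le(2j)^Ce^{\ell j+\varepsilon(\lambda_{j-1}-\lambda_m)},\qquad m<j.\label{eq:off}
\end{gather}
\end{proposition}

\begin{proof}
We begin with $V=0$. The quotient $\sin jx/\sin x$ is a polynomial in $\cos x$ of degree $j-1$ with leading coefficient $2^{j-1}$. Hence
\begin{equation}\label{eq:monic}
1/c_{jj}^0=\sqrt{2/\pi}\;2^{j-1}\min_P\|P(\cos x)\sin x\|_U,
\end{equation}
where $P$ runs over the monic polynomials of degree $j-1$. By Szeg\H o's inequality, each such $P$ has $\max_K|P|\ge(\capa K)^{j-1}$. By the Totik--Widom theorem for finite unions of intervals, one of them has $\max_K|P|\le C(\capa K)^{j-1}$. See \cite[(1.11) and Theorem~1.3]{CSZ} for both statements.

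Markov's inequality on the components of $K$ gives $\max_K|P'|\le Cj^2\max_K|P|$. So $|P(\cos x)|\ge\frac12\max_K|P|$ on an interval $J\subset\overline\omega$ of length $cj^{-2}$. As $\int_J\sin^2x\,dx\ge c|J|^3$, the minimum in \eqref{eq:monic} is at least $cj^{-3}(\capa K)^{j-1}$.

By Chebyshev's growth inequality, a polynomial of degree less than $j$ that is bounded by $1$ on an interval $J'$ is bounded by $\exp(2j\sqrt{\rho/|J'|})$ at distance $\rho$ from $J'$. Every point of $\cos U$ is within $2/j^2$ of $K$. So the minimum in \eqref{eq:monic} is at most $C(\capa K)^{j-1}$. Altogether,
\[
ce^{\ell j}\le c_{jj}^0\le Cj^3e^{\ell j}.
\]

For general $V$, Lemma~\ref{lem:slater} and \eqref{eq:andreief} give $(2j)^{-C}\le D_j/D_j^0\le(2j)^C$. With \eqref{eq:gram} this proves \eqref{eq:diag}. For $m<j$, apply Lemma~\ref{lem:slater} with $N=j-1$ and $I=\{1,\dots,j\}\setminus\{m\}$. Here $E_I-E_N=\lambda_j-\lambda_m$, so \eqref{eq:gram} and \eqref{eq:andreief} yield
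\[
|c_{jm}|\le(2j)^Ce^{t_{j-1}(\lambda_j-\lambda_m)}c_{jj}^0.
\]
We have $t_{j-1}(\lambda_j-\lambda_{j-1})\le C\log(2j)$. Moreover, $t_{j-1}\le\varepsilon$ for all but finitely many $j$, so that $t_{j-1}(\lambda_{j-1}-\lambda_m)\le\varepsilon(\lambda_{j-1}-\lambda_m)+C$. This proves \eqref{eq:off}.
\end{proof}

\section{The minimal horizon for unstable heat equations}\label{sec:horizon}

We first treat product regions, where the exponents can be computed, and draw the consequences in one and several space dimensions. We then turn to general domains.

\subsection{Product regions}

\begin{Assumption}\label{ass:product}
We have $\Omega=(0,\pi)^d$ and $V(x)=\sum_iV_i(x_i)$ with $0\le V_i\le\bar V$. The control region is $\omega=\omega_1\times\dots\times\omega_d$, where each $\omega_i$ is a finite union of open intervals and $\omega_1$ is not dense in $(0,\pi)$.
\end{Assumption}

We now label the eigenpairs by $n\in\NN^d$, so that $\phi_n(x)=\prod_i\phi^{(i)}_{n_i}(x_i)$, $\lambda_n=\sum_i\lambda^{(i)}_{n_i}$ and $\delta_n=\mu-\lambda_n$. Inequalities $m\le n$ are meant componentwise. With $\ell=(\ell(\omega_1),\dots,\ell(\omega_d))$ and $\gamma\in\RR$, we define for large $\mu$
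\begin{equation}\label{eq:model}
\cT_\gamma(\mu)=\max_{n:\,\delta_n>0}\ \frac1{2\delta_n}\log\bigl(1+\mu^\gamma\delta_n^2\,e^{2\ell\cdot n}\bigr).
\end{equation}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:product} there are $\gamma,\mu_0>0$, depending only on $d$, $V$ and $\omega$, such that
\[
\cT_{-\gamma}(\mu)\le T_*(\mu)\le T_k(\mu)\le\cT_\gamma(\mu)\qquad\text{for all }\mu\ge\mu_0\text{ and }k\ge1/\mu.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: properties of $\cT_\gamma$.} Let $\gamma\in\RR$ be fixed. The $n$th term in \eqref{eq:model} is the solution $T$ of
\begin{equation}\label{eq:balance}
g_T(\delta_n)e^{2\ell\cdot n}=2\mu^{-\gamma},
\end{equation}
and the left-hand side decreases in $T$. Since $\log(1+x^2)\le x$ for $x\ge0$, this term is at most $\frac12\mu^{\gamma/2}e^{\ell\cdot n}$.

Take $n=(n_1,1,\dots,1)$ with $n_1$ maximal subject to $\delta_n\ge1$. Then $n_1=\sqrt\mu+O(1)$ and $\delta_n\le2n_1+2+\bar V$. The corresponding term is at least $(2\ell_1n_1-|\gamma|\log\mu)/(2\delta_n)$. Thus
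\begin{equation}\label{eq:liminf}
\liminf_{\mu\to\infty}\cT_\gamma(\mu)\ge\ell_1/2.
\end{equation}
We fix $\varepsilon=\ell_1/4>0$. For each $\gamma$, we then have $\cT_\gamma(\mu)\ge\varepsilon$ once $\mu$ is large.

\emph{Step 2: product bases.} We apply the Gram--Schmidt process in each variable on a set $U_i$ and put
\[
e_n(x)=\prod_ie^{(i)}_{n_i}(x_i)=\sum_{m\le n}c_{nm}\phi_m(x).
\]
We need two cases: $U_i=\omega_i$ with $\lambda_n\le\mu+1$, and $U_i=\omega_i^{2/\mu}$ with $\lambda_n\le\mu$. As $n_i^2\le\lambda_n$, Proposition~\ref{prop:coeff} applies in both. It gives a constant $C_1$ such that, for $\mu\ge2$,
\begin{equation}\label{eq:pdiag}
\mu^{-C_1}e^{2\ell\cdot n}\le c_{nn}^2\le\mu^{C_1}e^{2\ell\cdot n}.
\end{equation}
If $m\le n$ and $m\ne n$, choose $i$ with $m_i<n_i$, and let $n'$ arise from $n$ by lowering $n_i$ by one. Then $m\le n'$. Using \eqref{eq:off} in the $i$th variable and \eqref{eq:diag} or \eqref{eq:off} in the others, we get, after enlarging $C_1$,
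\begin{equation}\label{eq:poff}
c_{nm}^2\le\mu^{C_1}e^{2\ell\cdot n'+2\varepsilon(\lambda_{n'}-\lambda_m)}.
\end{equation}
From now on $\gamma=C_1+d+13$, and $\mu$ is large.

\emph{Step 3: the lower bound.} Let $T=\cT_{-\gamma}(\mu)\ge\varepsilon$, and let $n$ attain the maximum. By Step~1,
\[
g_T(\delta_n)e^{2\ell\cdot n}=2\mu^\gamma,\qquad e^{2\ell\cdot n}\ge4\varepsilon^2\mu^\gamma.
\]
Put $r=1/\mu$ and $s=\mu^3$, and take $\psi=e_n$ for $U_i=\omega_i^{2r}$. Then $\psi\in H_\mu$, and $\|\psi\|_{\omega^{2r}}\le1$ because $\omega^{2r}\subset\prod_iU_i$. By \eqref{eq:pdiag} and \eqref{eq:poff} we have $\|\psi\|\le e^{C\mu}\le e^{sr/2}$. By \eqref{eq:pdiag} we also have
\[
\psi_n^2\ge4\varepsilon^2\mu^{13}\ge144,\qquad g_T(\delta_n)\psi_n^2\ge2\mu^{13}\ge C_0(1+1/\varepsilon)s^4.
\]
Lemma~\ref{lem:lower} gives $T\le T_*(\mu)$.

\emph{Step 4: the upper bound.} Let $T=\cT_\gamma(\mu)\ge\varepsilon$. By \eqref{eq:balance},
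\begin{equation}\label{eq:small}
g_T(\delta_n)e^{2\ell\cdot n}\le2\mu^{-\gamma}\qquad\text{whenever }\delta_n>0.
\end{equation}
The one-dimensional gaps $\lambda^{(i)}_{j+1}-\lambda^{(i)}_j$ are positive and tend to infinity. Fix $\eta\in(0,1]$ such that all of them are at least $2\eta$. For $U_i=\omega_i$, the $e_n$ with $\lambda_n\le\mu+\eta$ form a basis of $H_{\mu+\eta}$ which is orthonormal in $L^2(\omega)$. By the Cauchy--Schwarz inequality, \eqref{eq:Sigma} holds with
\[
\Sigma=\sum_{\lambda_n\le\mu+\eta}\ \sum_{m\le n,\ \delta_m>0}g_T(\delta_m)c_{nm}^2.
\]
A term with $m=n$ is at most $2\mu^{C_1-\gamma}$, by \eqref{eq:pdiag} and \eqref{eq:small}. For $m\neq n$, take $n'$ as in Step~2. Then $\eta\le\delta_{n'}\le\delta_m\le\mu$. Since $e^{2T\delta_m}-1\ge e^{2T(\delta_m-\delta_{n'})}(e^{2T\delta_{n'}}-1)$, we get
\[
g_T(\delta_m)\le(\mu/\eta)^2e^{-2T(\lambda_{n'}-\lambda_m)}g_T(\delta_{n'}).
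\]
By \eqref{eq:poff}, \eqref{eq:small} and $T\ge\varepsilon$, the term is at most $2\eta^{-2}\mu^{C_1+2-\gamma}$. There are at most $(\mu+1)^d$ terms. Hence $\Sigma\le C\mu^{-11}<\min\{k/2,\eta^2\}$, and Lemma~\ref{lem:upper} completes the proof.
\end{proof}

\subsection{One space dimension}

For $d=1$, Assumption~\ref{ass:product} admits every bounded potential $V\ge0$, and $\ell>0$ is the number in \eqref{eq:ell}.

\begin{corollary}\label{cor:1d}
Let $d=1$, let Assumption~\ref{ass:product} hold, and fix $k>0$.
\begin{enumerate}
\item For $\mu=(1-\theta)\lambda_N+\theta\lambda_{N+1}$, uniformly in $\theta\in[1/N,1]$ as $N\to\infty$,
\[
T_*(\mu)=\frac1{2\theta}\Bigl(\ell+O\Bigl(\frac{\log N}N\Bigr)\Bigr).
\]
The same formula holds for $T_k(\mu)$. Moreover, $\liminf_{\mu\to\infty}T_*(\mu)=\ell/2$.
\item Both $T_*(\lambda_N+e^{-\ell N})$ and the supremum of $T_*$ over $(\lambda_N,\lambda_{N+1}]$ equal $e^{\ell N+O(\log N)}$.
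\item For fixed $T>0$, the proportion of those $\mu\in(0,M)$ for which $(T,k)$ is stabilizing tends to $\max\{0,1-\ell/(2T)\}$ as $M\to\infty$. The limit is the same if the gain may be chosen separately for each $\mu$.
\end{enumerate}
\end{corollary}

\begin{proof}
(1) Here $\delta_N=\theta(2N+O(1))\ge1$ for large $N$. So the logarithm in the $N$th term of $\cT_{\pm\gamma}(\mu)$ equals $2\ell N+O(\log N)$. For $n<N$ we have $\delta_N\le\delta_n\le\mu$, and the logarithm is at most $2\ell N+O(\log N)$. Theorem~\ref{thm:main} gives the formula. The lower limit follows from the case $\theta=1$ and \eqref{eq:liminf}.

(2) On $(\lambda_N,\lambda_{N+1}]$ we have $\cT_\gamma(\mu)\le\frac12\mu^{\gamma/2}e^{\ell N}$ by Step~1 above. At $\mu=\lambda_N+e^{-\ell N}$, the $N$th term gives $\cT_{-\gamma}(\mu)\ge\frac12e^{\ell N}\log(1+\mu^{-\gamma})$.

(3) By (1) and Proposition~\ref{prop:threshold}, the pair $(T,k)$ is stabilizing for $\theta>\ell/(2T)+o(1)$, and no gain is stabilizing for $1/N\le\theta<\ell/(2T)-o(1)$. It remains to sum over the intervals $(\lambda_N,\lambda_{N+1}]$, whose lengths are $o(\lambda_N)$.
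\end{proof}

\begin{remark}
Corollary~\ref{cor:1d} and \eqref{eq:placement} settle the placement of actuators with respect to the asymptotic horizon. Among unions of at most $n$ intervals of given total length, a best choice consists of $n$ equal intervals centered at the points $(2i-1)\pi/(2n)$. A worst choice is a single interval at the boundary. For fixed $\theta$ it needs, asymptotically, $2n$ times the horizon of the best choice. In particular, moving a single actuator from the boundary to the center halves the asymptotic horizon. For placement with respect to linear-quadratic costs, see, e.g., \cite{AW}.
\end{remark}

\subsection{Several space dimensions}

In one dimension, any fixed horizon $T>\ell/2$ serves a positive proportion of the instability constants. In a cube of higher dimension this fails, because the eigenvalues lie too close together.

\begin{corollary}\label{cor:cube}
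Let $d\ge2$, and let $\Omega$ and $V$ be as in Assumption~\ref{ass:product}. Suppose that $\omega$ is as in that assumption, or is any nonempty open set with $\overline\omega\subset\Omega$. Then, for all large $\mu$,
\[
T_*(\mu)\ge c\,\mu^{1/2-2^{-d}}.
\]
If $\overline\omega\subset\Omega$, $\mu$ is large and $\delta(\mu):=\min\{\delta_n:\delta_n>0\}\ge1/\mu$, then
\[
c\,\frac{\sqrt\mu}{\delta(\mu)}\le T_*(\mu)\le C\,\frac{\sqrt\mu}{\delta(\mu)}.
\]
\end{corollary}

\begin{proof}
If $\overline\omega\subset\Omega$, then $\omega$ lies between two open boxes with closure in $\Omega$, and for such boxes all $\ell_i$ are positive. By monotonicity in $\omega$, it suffices to consider product regions.

Start from $n=(1,\dots,1)$. For $i=1,\dots,d$ in turn, raise $n_i$ as far as the condition $\delta_n\ge1$ allows. After the first step, $n_1=\sqrt\mu+O(1)$ and $\delta_n\le C\sqrt\mu$. If $\delta\ge1$ is the value of $\delta_n$ before step $i$, then afterwards $n_i^2\le\delta+1+\bar V$ and $\delta_n\le2n_i+2+\bar V\le C\sqrt\delta$. So we end with $1\le\delta_n\le C\mu^{2^{-d}}$. The corresponding term of $\cT_{-\gamma}(\mu)$ proves the first claim.

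For the second claim, every logarithm in $\cT_\gamma(\mu)$ is at most $C\sqrt\mu$, which gives the upper bound. An index $n$ with $\delta_n=\delta(\mu)$ satisfies $\lambda_n\ge\mu-C\sqrt\mu$, and hence $\ell\cdot n\ge c\sqrt\mu$. As $\delta_n\ge1/\mu$, its logarithm in $\cT_{-\gamma}(\mu)$ is at least $c\sqrt\mu$.
\end{proof}

\subsection{General domains}

Let $\Omega$ have smooth boundary and let $V=0$. The spectral inequality of Lebeau--Robbiano type in \cite{JL,LZ} states that
\begin{equation}\label{eq:LR}
\|\psi\|\le Ce^{C\sqrt\lambda}\|\psi\|_\omega\qquad\text{for all }\lambda>0,\ \psi\in H_\lambda.
\end{equation}
The order $\sqrt\lambda$ is optimal if $\omega$ is not dense \cite{JL}. This alone does not make any leading coefficient $c_{jj}$ large, so we estimate the whole Gram determinant.

\begin{theorem}\label{thm:general}
Let $\Omega$ have smooth boundary, let $V=0$, and suppose that $\omega$ is not dense in $\Omega$. For each $k>0$ there are $c,C>0$ such that, for all large $M$,
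\[
e^{c\sqrt M}\le\sup_{0<\mu\le M}T_*(\mu)\le\sup_{0<\mu\le M}T_k(\mu)\le e^{C\sqrt M}.
\]
\end{theorem}

\begin{proof}
Let $\mu\le M$. By \eqref{eq:g} and \eqref{eq:LR}, inequality \eqref{eq:Sigma} holds with $\eta=1$ and $\Sigma=CMe^{C\sqrt{M+1}}/T$. Lemma~\ref{lem:upper} gives the upper bound.

For the lower bound, fix $r>0$ and a closed cube $Q\subset\Omega$ disjoint from $U=\omega^{2r}$. After a translation, $Q=[0,b]^d$. For a large integer $n$, let $X_n$ be the span of the $n^d$ linearly independent functions
\[
\chi_Q(x)\prod_{i=1}^d\sin^{2n}\Bigl(\frac{\pi x_i}b\Bigr)\sin\Bigl(\frac{\pi m_ix_i}b\Bigr),\qquad1\le m_i\le n.
\]
Each $z\in X_n$ lies in $C_c^{2n}(\Omega)\subset D(L^n)$. On $Q$ it is a combination of the Dirichlet eigenfunctions of $Q$ whose indices are all at most $3n$. Therefore $\|L^nz\|\le(9d\pi^2n^2/b^2)^n\|z\|$.

Put $M_n=9ed\pi^2n^2/b^2$, and let $\Pi$ be the orthogonal projection onto $H_{M_n}$. Then $\|z-\Pi z\|\le M_n^{-n}\|L^nz\|\le e^{-n}\|z\|$. So $\Pi$ is injective on $X_n$. As $z=0$ on $U$, we also get
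\[
\|\Pi z\|_U\le2e^{-n}\|\Pi z\|,\qquad z\in X_n.
\]
By Weyl's law, $N=\dim H_{M_n}\le Cn^d$. The Gram matrix of $\phi_1,\dots,\phi_N$ in $L^2(U)$ has its eigenvalues in $(0,1]$. By the min-max principle, at least $n^d$ of them are at most $4e^{-2n}$. With \eqref{eq:gram} we obtain
\[
\prod_{j\le N}c_{jj}=D_N^{-1/2}\ge(e^n/2)^{n^d}.
\]
Hence $c_{jj}\ge e^{2c_0n}$ for some $j\le N$, where $c_0>0$ does not depend on $n$.

Now take $\psi=e_j$, $T=e^{c_0n}$, $\mu=\lambda_j+1/T\le M_n+1$ and $s=n^2$. Then $\psi\in H_\mu$ and $\|\psi\|_U=1$. For large $n$ we have $s\ge\max\{1,1/r,\sqrt\mu\}$ and $\psi_j=c_{jj}\ge12$, and \eqref{eq:LR} gives $\|\psi\|\le Ce^{Cn}\le e^{sr/2}$. Moreover,
\[
g_T(\delta_j)\psi_j^2=\frac{2c_{jj}^2}{(e^2-1)T^2}\ge\frac{2e^{2c_0n}}{e^2-1}\ge2C_0s^4.
\]
Lemma~\ref{lem:lower} yields $T_*(\mu)\ge e^{c_0n}$. Choosing the largest $n$ with $M_n+1\le M$ completes the proof.
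\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

With subdomain control and $\mu>\Lambda$, a large gain can no longer compensate for a short SAC horizon. For product regions, \eqref{eq:balance} shows what sets the length of the horizon. The prediction must amplify each unstable mode until it can be distinguished, on $\omega$, from combinations of the lower modes. The logarithmic capacity measures how much amplification is needed, and the growth rate $\delta_n$ determines how long this takes. For this reason the peaks are caused by weakly unstable modes.

Our results concern local stability, continuously applied actions and observation of the whole state. We have not determined the best power of $\mu$ in Theorem~\ref{thm:main}, nor the exact exponents for regions without product structure in dimension $d\ge2$. These questions, as well as the effects of a positive sampling time and of partial observation on the horizon, remain for future work.

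\begin{thebibliography}{99}

\bibitem{AV} A.~Alla and S.~Volkwein. Asymptotic stability of POD based model predictive control for a semilinear parabolic PDE. \emph{Adv. Comput. Math.}, 41:1073--1102, 2015.

\bibitem{AG} N.~Altm\"uller and L.~Gr\"une. Distributed and boundary model predictive control for the heat equation. \emph{GAMM-Mitt.}, 35:131--145, 2012.

\bibitem{AM} A.~R. Ansari and T.~D. Murphey. Sequential action control: closed-form optimal control for nonlinear and nonsmooth systems. \emph{IEEE Trans. Robot.}, 32:1196--1214, 2016.

\bibitem{AK} B.~Azmi and K.~Kunisch. A hybrid finite-dimensional RHC for stabilization of time-varying parabolic equations. \emph{SIAM J. Control Optim.}, 57:3496--3526, 2019.

\bibitem{AR} B.~Azmi and S.~S. Rodrigues. Receding horizon control with sensor-induced positive semidefinite state penalization. arXiv:2611.11599, 2026.

\bibitem{AW} B.~Azmi and D.~Wachsmuth. Optimal actuator support design for infinite-horizon linear-quadratic parabolic control problems. arXiv:2611.12553, 2026.

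\bibitem{BL} V.~Barbu and C.~Lefter. Internal stabilizability of the Navier--Stokes equations. \emph{Systems Control Lett.}, 48:161--167, 2003.

\bibitem{BH} P.~B\'erard and B.~Helffer. Sturm's theorem on the zeros of sums of eigenfunctions: Gelfand's strategy implemented. arXiv:1807.03990, 2018.

\bibitem{BHS} Y.~Brodskyi, F.~M. Hante, and A.~Seidel. Stabilization of partial differential equations by sequential action control. \emph{IMA J. Math. Control Inform.}, 2022. doi:10.1093/imamci/dnac021. Numbering as in arXiv:1905.11717.

\bibitem{CSZ} J.~S. Christiansen, B.~Simon, and M.~Zinchenko. Asymptotics of Chebyshev polynomials, I: subsets of $\RR$. \emph{Invent. Math.}, 208:217--245, 2017. arXiv:1505.02604.

\bibitem{DS} E.~B. Davies and B.~Simon. Ultracontractivity and the heat kernel for Schr\"odinger operators and Dirichlet Laplacians. \emph{J. Funct. Anal.}, 59:335--395, 1984.

\bibitem{DK} V.~N. Dubinin and D.~Karp. Two-sided bounds for the logarithmic capacity of multiple intervals. \emph{J. Anal. Math.}, 113:227--239, 2011. arXiv:0905.3283.

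\bibitem{FH} W.~Fulton and J.~Harris. \emph{Representation Theory: A First Course}. Springer, 1991.

\bibitem{Henry} D.~Henry. \emph{Geometric Theory of Semilinear Parabolic Equations}. Lecture Notes in Mathematics 840. Springer, 1981.

\bibitem{JL} D.~Jerison and G.~Lebeau. Nodal sets of sums of eigenfunctions. In \emph{Harmonic Analysis and Partial Differential Equations}, pages 223--239. University of Chicago Press, 1999.

\bibitem{LZ} G.~Lebeau and E.~Zuazua. Null-controllability of a system of linear thermoelasticity. \emph{Arch. Rational Mech. Anal.}, 141:297--329, 1998.

\bibitem{Mel} P.-L. M\'eliot. The cut-off phenomenon for Brownian motions on compact symmetric spaces. \emph{Potential Anal.}, 40:427--509, 2014.

\bibitem{ST} H.~Stahl and V.~Totik. \emph{General Orthogonal Polynomials}. Cambridge University Press, 1992.

\bibitem{TM} E.~Tzorakoleftherakis and T.~D. Murphey. Iterative sequential action control for stable, model-based control of nonlinear systems. \emph{IEEE Trans. Automat. Control}, 64:3170--3183, 2019.

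\bibitem{XXZ} S.~Xiang, Y.~Xiao, and C.~Zhang. Quantitative rapid stabilization for parabolic equations via the linear quadratic theory. arXiv:2606.09063, 2026.

\end{thebibliography}

\end{document}
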